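# Anderson acceleration with approximate least-squares solves: how much accuracy preserves GMRES convergence on linear problems

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the untruncated Alternating Anderson–Richardson method (AAR) on a nonsingular linear system, when its least-squares data are perturbed and all other operations are exact. Lupo Pasini and Laiu bounded the error of one mixing step under a condition involving the smallest singular value of the perturbed history. We bound the whole perturbed iteration, under conditions that do not involve that singular value.

The tolerable relative error in column $i$ at step $k$ is governed by $\theta_k/\theta_{i-1}$, where the $\theta_j$ are GMRES residuals of an auxiliary system whose matrix is the *iteration matrix*. If that matrix is nonsingular and exact AAR does not break down, errors below an explicit multiple of this ratio keep every mixed residual within 4% of the GMRES residual. Errors above $\sqrt2$ times the ratio in columns $i,\dots,k$ can make the residual arbitrarily large.

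Since the ratio can be exponentially small, we also give a variant that changes the basis of its history and may repeat a solve. It follows GMRES for every nonsingular matrix, to any target accuracy, provided that the relative column errors have root sum of squares at most $1/136$. In a specified range of precisions, its number of solves is worst-case optimal up to a constant among deterministic polynomial methods of the same degree.

**Keywords:** Anderson acceleration, inexact least squares, GMRES, row sampling

## 1 Introduction

Fixed-point iterations are a basic tool for solving discretized differential equations, and they often converge slowly. Anderson acceleration (AA) [1] speeds them up by combining earlier iterates with weights obtained from a least-squares problem. On linear systems, untruncated AA reproduces GMRES as long as GMRES does not stagnate [2]. The Alternating Anderson–Richardson method (AAR) [3, 4] solves the least-squares problem only once every $p$ iterations. This solve can still dominate the cost, so it is natural to ask how inaccurate it may be.

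Lupo Pasini and Laiu [5] approached the question through the theory of inexact Krylov methods [6]. At step $k$, they multiply column $i$ of the least-squares matrix $R_k$ by $I+E_i$, which gives $\hat R_k=R_k+\mathcal E_k$, and they perturb the right-hand side $r^k$ by a relative amount at most $\epsilon$. Their main result [5, Theorems 1 and 2] is that the computed weights $\hat g^k$ satisfy $\delta_k:=\|\mathcal E_k\hat g^k\|\le\|A\|\epsilon$ whenever

$$
\|E_i\|\le\frac{\sigma_{\min}(\hat R_k)}{k\,\|r^k\|\,\|x^i-x^{i-1}\|}\,\frac{\epsilon}{1+\epsilon},\qquad i\le k. \tag{1}
$$

This estimate concerns a single step and assumes that $R_k$ and $\hat R_k$ have full rank. As those authors observe, $\sigma_{\min}(\hat R_k)$ depends on all the errors committed so far. The estimate therefore does not determine in advance how much accuracy a complete run needs.

Barnafi and Lupo Pasini [7] extended the one-step estimate to Lipschitz maps, with the same singular value. Bucci and Durastante [8] proved that sketched AA is equivalent to sketched GMRES, for one fixed subspace embedding and in the absence of stagnation. For GMRES with inexact inner products, Gratton et al. [9] obtained a bound for the whole run, with tolerances proportional to the target accuracy and to the smallest singular value of the Hessenberg matrix. Local and one-step results are available for inexact evaluations of the fixed-point map [10, 11] and for inexact coefficient solves in windowed AA [12]. Filtering [13] controls the conditioning of the history by discarding columns.

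We obtain three results for linear problems with untruncated history.

1. **The accuracy needed by unmodified AAR.** Theorem 1 gives tolerances, determined by the unperturbed problem, under which every mixed residual is nearly that of GMRES. It assumes that the iteration matrix is nonsingular and that exact AAR does not break down. Full rank of the perturbed history is part of the conclusion. Theorem 2 gives a necessary condition with the same dependence on the column index, for tolerances that are nondecreasing in that index. For $p=1$ and a contractive iteration, the two conditions differ by $O(k^2)$ times explicit problem quantities (Corollary 1).

2. **A variant with a universal tolerance.** Theorem 3 treats a modified method that needs only an upper bound on $\|A\|$. Its tolerance is independent of the matrix, the residuals and the target accuracy, and no rank or stagnation assumption is made. The guideline in [5] repeats an unsuccessful solve with increased accuracy. Our variant repeats it at the same accuracy, and we bound the number of repetitions.

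3. **A lower bound on the number of solves.** Theorem 4 shows that, in a range of precisions, no deterministic polynomial method of the same degree improves that number by more than a constant factor in the worst case.

Section 2 fixes the notation. Section 3 analyzes unmodified AAR, and Section 4 presents the variant and its cost. Section 5 compares the tolerances on an explicit example, and Section 6 concludes.

## 2 Fixed-point iteration for linear systems

### 2.1 Alternating Anderson–Richardson

Let $A\in\mathbb R^{n\times n}$ be nonsingular, let $\omega>0$, and put $H=I-\omega A$. The system $Ax=b$ is the fixed-point problem for $G(x)=Hx+\omega b$. Unmarked norms are Euclidean or spectral, and $\kappa(H)=\|H\|\|H^{-1}\|$.

Write $r^j=b-Ax^j$, with $r^0\ne0$, and set

$$
c_i=r^i-r^{i-1},\qquad R_k=[c_1,\dots,c_k],\qquad X_k=[x^1-x^0,\dots,x^k-x^{k-1}].
$$

The positive multiples of $p$ are the *mixing steps*. Untruncated AAR is the iteration

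$$
\bar x^k=\begin{cases}x^k-X_kg^k&\text{at a mixing step},\\ x^k&\text{otherwise},\end{cases}
\qquad \bar r^k=b-A\bar x^k,\qquad x^{k+1}=\bar x^k+\omega\bar r^k .
$$

In the exact method, $g^k$ minimizes $\|r^k-R_kg\|$.

Let $\mathcal K_j=\operatorname{span}\{r^0,\dots,A^{j-1}r^0\}$, with $\mathcal K_0=\{0\}$, and let $d_j=\bar r^j-\bar r^{j-1}$. Whatever weights are used, $r^{j+1}=H\bar r^j$, and both $r^j$ and $\bar r^j$ lie in $r^0+A\mathcal K_j$. Hence

$$
c_1=-\omega Ar^0,\qquad c_{j+1}=Hd_j,\qquad c_j,\,d_j\in A\mathcal K_j. \tag{2}
$$

### 2.2 Two GMRES processes

Let $r_G^j$ be the GMRES residual for $Ax=b$, that is, the shortest vector in $r^0+A\mathcal K_j$. Put $\gamma_j=\|r_G^j\|$. If $R_k$ has full rank, its range is $A\mathcal K_k$, so an exact mixing step gives $\bar r^k=r_G^k$. For arbitrary weights,

$$
\|\bar r^k\|^2=\gamma_k^2+\|\bar r^k-r_G^k\|^2. \tag{3}
$$

We also define $\theta_0=1$ and

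$$
\theta_j=\frac{\operatorname{dist}(Ar^0,\,HA\mathcal K_{j-1})}{\|Ar^0\|}
=\min_{\deg q<j,\ q(1/\omega)=1}\frac{\|q(A)Ar^0\|}{\|Ar^0\|},\qquad j\ge1. \tag{4}
$$

Thus $\theta_j$ is the relative residual after $j-1$ steps of GMRES on the auxiliary system $Hy=Ar^0$, started from zero. The sequence is nonincreasing. If $\gamma_k>0$, then $r^0,\dots,A^kr^0$ are linearly independent, so $\theta_k>0$.

## 3 Stability analysis of approximate least-squares solves for AAR

We use the error model of [5]. At a mixing step, $g^k$ is replaced by

$$
\hat g^k=\operatorname*{argmin}_g\|\hat R_kg-\hat r^k\|,\qquad
\hat R_k=R_k+\mathcal E_k,\qquad \mathcal E_k=[E_1c_1,\dots,E_kc_k],
$$

where $\|\hat r^k-r^k\|\le\nu_k\|r^k\|$. The matrices $E_i$ may change from one mixing step to the next, and all errors may depend on the preceding run. Evaluations of $G$ and vector updates are exact.

### 3.1 A single mixing step

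Part (a) of the following lemma is a perturbation argument in the style of Wedin [14].

**Lemma 1.** *Let $R=[c_1,\dots,c_k]$ have full column rank, let $\hat R=R+\mathcal E$, and put $g=R^\dagger r$ and $\hat g=\hat R^\dagger\hat r$.*

*(a) If $\hat R$ has full column rank and $\hat\xi=\|\mathcal E\hat R^\dagger\|$, then*

$$
\|\mathcal E\hat g\|\le\hat\xi\|\hat r\|,\qquad
\|R(\hat g-g)\|\le\|\hat r-r\|+\sqrt2\,\hat\xi\|\hat r\|.
$$

*If $\|\mathcal Ey\|\le\xi\|Ry\|$ for all $y$, with $\xi<1$, then $\hat R$ has full column rank and $\hat\xi\le\xi/(1-\xi)$.*

*(b) Suppose that $r\notin\operatorname{range}R$ and that $\|Ry\|<\eta\sum_{j\ge i}|y_j|\|c_j\|$ for some $y$. Then perturbations of relative size less than $\eta$ in columns $i,\dots,k$ can make both $\|r-R\hat g\|$ and $\|\mathcal E\hat g\|$ arbitrarily large, with $\hat r=r$ and $\hat R$ of full rank.*

*Proof.* (a) The first bound is immediate. Let $P$ and $\hat P$ be the orthogonal projectors onto the ranges of $R$ and $\hat R$. They have equal rank, so

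$$
\|P(I-\hat P)\|=\|(I-P)\hat P\|=\|(I-P)\mathcal E\hat R^\dagger\|\le\hat\xi .
$$

Moreover,

$$
R(\hat g-g)=P(\hat r-r)-P(I-\hat P)\hat r-P\mathcal E\hat R^\dagger\hat P\hat r .
$$

The second bound follows because $\|(I-\hat P)\hat r\|+\|\hat P\hat r\|\le\sqrt2\|\hat r\|$. The last assertion follows from $\|\hat Ry\|\ge(1-\xi)\|Ry\|$.

(b) Let $\Sigma=\sum_{j\ge i}|y_j|\|c_j\|$. Put $z_j=\operatorname{sign}(y_j)\|c_j\|/\Sigma$ for $j\ge i$, and $z_j=0$ otherwise, so that $z^Ty=1$. Take $\mathcal E=(tr-Ry)z^T$. For small $t>0$, its columns have relative size at most $\|tr-Ry\|/\Sigma<\eta$.

If $\hat Rw=0$, then $z^Tw=0$ because $r\notin\operatorname{range}R$. Hence $Rw=0$ and $w=0$, so $\hat R$ has full rank. Since $\hat Ry=tr$, we have $\hat g=y/t$. Therefore $r-R\hat g=\mathcal E\hat g=r-Ry/t$, which is unbounded as $t\to0$. ∎

**Remark 1.** Lemma 1(a) already sharpens the estimates of [5]. Since $\|c_i\|\le\|A\|\|x^i-x^{i-1}\|$, condition (1) implies

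$$
\|\mathcal E_k\|_F\le\frac{\sigma_{\min}(\hat R_k)\,\|A\|\,\epsilon}{\sqrt k\,(1+\epsilon)\,\|r^k\|}. \tag{5}
$$

If $\nu_k\le\epsilon$, it follows that $\delta_k\le\|A\|\epsilon/\sqrt k$. The mixed residual changes by at most $(\|r^k\|+\sqrt{2/k}\,\|A\|)\epsilon$, a bound free of the two condition numbers in [5, Corollary 2].

### 3.2 Sufficient accuracy for the whole iteration

Each error enters all later least-squares matrices. We control this feedback under an assumption on the unperturbed method alone.

**Assumption 1.** The matrix $H$ is nonsingular, $K\ge2$ is a mixing step with $\gamma_K>0$, and the matrix $R_K$ of exact AAR has full rank.

Mark the quantities of exact AAR with an asterisk, and write $\langle j\rangle=p\lfloor j/p\rfloor$. By (2), the vectors $d_1^*,\dots,d_{K-1}^*$ are independent. Define

$$
\sigma=\sigma_{\min}\!\left(\Big[\tfrac{d_1^*}{\|d_1^*\|},\dots,\tfrac{d_{K-1}^*}{\|d_{K-1}^*\|}\Big]\right),\qquad
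\zeta=\min\Big\{1,\ \min_{1\le j<K}\tfrac{\|d_j^*\|}{\gamma_{\langle j-1\rangle}}\Big\},\qquad
h=\max\{1,\|H\|\}.
$$

Both $\sigma$ and $\zeta$ lie in $(0,1]$. For $p=1$, the $d_j^*$ are differences of consecutive GMRES residuals. They are then mutually orthogonal, so $\sigma=1$.

**Theorem 1.** *Under Assumption 1, let $\tau_p,\tau_{2p},\dots,\tau_K\ge0$ satisfy*

$$
\Big(\sum_k\tau_k^2\Big)^{1/2}\le\frac{\sigma\zeta}{4\sqrt p\,h^{p-1}}. \tag{6}
$$

*Suppose that the errors at every mixing step $k\le K$ satisfy*

$$
\nu_k+\sum_{i=1}^k\frac{\theta_{i-1}}{\theta_k}\,\|E_i\|\le\frac{\sigma\,\tau_k}{12\,h^p\,\kappa(H)}\,\frac{\gamma_k}{\gamma_{k-p}}. \tag{7}
$$

*Then, at every such step of the perturbed run, $R_k$ and $\hat R_k$ have full rank and*

$$
\delta_k\le\tau_k\gamma_k,\qquad \|\bar r^k-r_G^k\|\le\tau_k\gamma_k,\qquad
\|\bar r^k\|\le\sqrt{1+\tau_k^2}\,\gamma_k\le1.04\,\gamma_k .
$$

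*Proof.* Put $\tau_0=0$, and note that (6) gives $\tau_k\le1/4$. Fix a mixing step $k\le K$ and assume the conclusion at all earlier mixing steps.

*Step 1: the increments $d_j$ remain independent.* For $j<k$,

$$
\bar r^j-\bar r_*^j=H^{j-\langle j\rangle}\big(\bar r^{\langle j\rangle}-r_G^{\langle j\rangle}\big),
$$

so this vector has norm at most $h^{p-1}\tau_{\langle j\rangle}\gamma_{\langle j\rangle}$. Set $u_j=d_j/\|d_j^*\|$ and $u_j^*=d_j^*/\|d_j^*\|$. Since the $\gamma_j$ are nonincreasing,

$$
\|u_j-u_j^*\|\le h^{p-1}\big(\tau_{\langle j\rangle}+\tau_{\langle j-1\rangle}\big)/\zeta .
$$

Each value of $\langle j\rangle$ occurs for at most $p$ indices $j$. By (6), the matrix $U=[u_1,\dots,u_{k-1}]$ is therefore within $\sigma/2$ of its exact counterpart in the Frobenius norm. Consequently,

$$
\|Uy\|\ge\tfrac\sigma2\|y\|\quad\text{for all }y,\qquad \|u_j\|\le\tfrac32. \tag{8}
$$

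By (2), the vectors $u_1,\dots,u_j$ form a basis of $A\mathcal K_j$ for each $j<k$.

*Step 2: a bound on each weight.* We claim that every $g\in\mathbb R^k$ satisfies

$$
|g_i|\,\|c_i\|\le\frac{6\kappa(H)}{\sigma}\,\frac{\theta_{i-1}}{\theta_k}\,\|R_kg\|,\qquad 1\le i\le k. \tag{9}
$$

Let $v=R_kg$. The columns $c_2,\dots,c_k$ lie in $HA\mathcal K_{k-1}$, so (4) gives

$$
|g_1|\|c_1\|\le\|v\|/\theta_k .
$$

This proves (9) for $i=1$.

For $1\le j<k$, use (4) to write $c_1=Hz+w$, with $z\in A\mathcal K_{j-1}$ and $\|w\|=\theta_j\|c_1\|$. Then

$$
H^{-1}(v-g_1w)=g_1z+\sum_{l=1}^{k-1}g_{l+1}\|d_l^*\|\,u_l .
$$

The vector $z$ is a combination of $u_1,\dots,u_{j-1}$. The coefficient of $u_j$ on the right is thus exactly $g_{j+1}\|d_j^*\|$. By (8),

$$
|g_{j+1}|\|d_j^*\|\le\frac2\sigma\|H^{-1}\|\Big(1+\frac{\theta_j}{\theta_k}\Big)\|v\|
\le\frac4\sigma\|H^{-1}\|\frac{\theta_j}{\theta_k}\|v\|.
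$$

Together with $\|c_{j+1}\|\le\frac32\|H\|\|d_j^*\|$, this proves (9). All the $c_i$ are nonzero, so (9) also shows that $R_k$ has full rank.

*Step 3: the new mixing step.* By (9), $\|\mathcal E_kg\|\le\xi\|R_kg\|$ for all $g$, where

$$
\xi=\frac{6\kappa(H)}{\sigma}\sum_{i=1}^k\frac{\theta_{i-1}}{\theta_k}\|E_i\| .
$$

Condition (7) gives

$$
\xi+\nu_k\le\frac{\tau_k\gamma_k}{2h^p\gamma_{k-p}}\le\frac18 .
$$

In particular, $(1+\nu_k)/(1-\xi)\le8/7$. By Lemma 1(a), $\hat R_k$ has full rank and

$$
\max\{\delta_k,\ \|\bar r^k-r_G^k\|\}\le\frac{8\sqrt2}{7}(\xi+\nu_k)\|r^k\|.
$$

Finally, $\|r^k\|=\|H^p\bar r^{k-p}\|\le h^p\sqrt{17/16}\,\gamma_{k-p}$, and $\frac{8\sqrt2}{7}\sqrt{17/16}<2$. This proves the first two bounds. The third follows from (3). ∎

**Remark 2.** Step 2 adapts the coefficient estimate of Simoncini and Szyld [6]. It is also related to the link between GMRES residuals and singular values of augmented matrices studied by Paige and Strakoš [15]. What is specific to AA is the structure (2), which makes the auxiliary system $Hy=Ar^0$ the relevant one.

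For standard AA applied to a contraction, the constants are explicit.

**Corollary 1.** *Let $p=1$, let $H$ be nonsingular with $\|H\|<1$, and let $K\ge2$ with $\gamma_K>0$. Put*

$$
\phi_k=\frac{\sqrt{1-\|H\|^2}}{72\,k(k+1)\,\kappa(H)}\,\frac{\gamma_k}{\gamma_{k-1}} .
$$

*If $\nu_k\le\phi_k$ and $\|E_i\|\le\phi_k\,\theta_k/\theta_{i-1}$ for all $i\le k$ at every step $k\le K$, then $\|\bar r^k\|\le1.02\,\gamma_k$ for all $k\le K$.*

*Proof.* Since $Hr_G^{j-1}\in r^0+A\mathcal K_j$, we have $\gamma_j\le\|H\|\gamma_{j-1}$. Suppose that the exact matrices $R_j$ have full rank for $j<k$. Then $d_1^*,\dots,d_{k-1}^*$ are orthogonal, and

$$
\|d_j^*\|^2=\gamma_{j-1}^2-\gamma_j^2\ge(1-\|H\|^2)\gamma_{j-1}^2>0 .
$$

By (2) and $\theta_k>0$, the exact $R_k$ has full rank too. By induction, Assumption 1 holds with $\sigma=h=1$ and $\zeta\ge\sqrt{1-\|H\|^2}$. Apply Theorem 1 with $\tau_k=\sqrt{1-\|H\|^2}/(6k)$. ∎

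### 3.3 Necessary accuracy

The converse holds for every $p$ and does not require Assumption 1.

**Theorem 2.** *Let $k$ be a mixing step of a run with arbitrary earlier weights. Suppose that $R_k$ has full rank and $\gamma_k>0$. If $1\le i\le k$ and*

$$
\sqrt2\,\frac{\theta_k}{\theta_{i-1}}<\eta\le1,
$$

*then errors with $\|E_j\|\le\eta$ for $j\ge i$, $E_j=0$ for $j<i$, and $\nu_k=0$ can make $\|\bar r^k\|$ and $\delta_k$ arbitrarily large, while $\hat R_k$ has full rank.*

*Proof.* By (2) and a dimension count, $c_2,\dots,c_j$ span $HA\mathcal K_{j-1}$ for every $j\le k$. Let $y$ minimize $\|R_ky\|$ subject to $y_1=1$, and put $v=R_ky$. Then $\|v\|=\theta_k\|c_1\|$, and $v$ is orthogonal to $c_2,\dots,c_k$.

If $i\ge2$, let $w=\sum_{j\ge i}y_jc_j$. Since $v-w\in c_1+HA\mathcal K_{i-2}$,

$$
\|w\|^2=\|v-w\|^2-\|v\|^2\ge(\theta_{i-1}^2-\theta_k^2)\|c_1\|^2\ge\tfrac12\theta_{i-1}^2\|c_1\|^2 .
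$$

Hence $\sum_{j\ge i}|y_j|\|c_j\|\ge\theta_{i-1}\|c_1\|/\sqrt2$. This inequality also holds for $i=1$, because $y_1=1$. In both cases,

$$
\eta\sum_{j\ge i}|y_j|\|c_j\|>\theta_k\|c_1\|=\|R_ky\|.
$$

Since $\gamma_k>0$, the residual $r^k$ is outside the range of $R_k$, so Lemma 1(b) applies. Any column error of relative size at most $\eta$ can be written as $E_jc_j$ with $\|E_j\|\le\eta$. ∎

**Remark 3.** Consider tolerances $\eta_1\le\dots\le\eta_k\le1$ for the columns at step $k$. By Theorem 2, they can guarantee a bounded residual only if $\eta_i\le\sqrt2\,\theta_k/\theta_{i-1}$ for every $i$. In the setting of Corollary 1, the choice $\eta_i=\phi_k\theta_k/\theta_{i-1}$ at every step is sufficient.

For $p>1$, the gap between the two conditions also involves $\sigma$, which may decrease with $K$. Some dependence on $\sigma$ is unavoidable. Applying Lemma 1(b) to the combination of the $d_j^*$ that attains $\sigma$ shows that a uniform tolerance above $\kappa(H)\sigma$ allows an unbounded residual at step $K$, even after exact earlier steps.

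**Remark 4.** Taking $q(\lambda)=(\omega\lambda)^{k-1}$ in (4) gives $\theta_k\le(\omega\|A\|)^{k-1}$. If $\omega\|A\|<1$, any worst-case guarantee for unmodified AAR must therefore require exponentially small errors in the first column. To avoid this, the method itself has to change.

## 4 Rebased Alternating AA

The exact mixed iterate depends only on the span of the history. We are therefore free to improve the basis, and we do so with the triangular factor that the approximate solver computes.

The ingredients have precedents. Orthogonalized histories are used in [16]. Repeated division by a shifted triangular factor is the idea of shifted CholeskyQR [17], and it is related to Rump's method for very ill-conditioned matrices [18]. The safeguard against stagnation is similar in purpose to the basis switch in adaptive Simpler GMRES [19].

Call $\hat C$ a *$\mu$-approximation* of $C$ if

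$$
\big|\,\|\hat Cy\|-\|Cy\|\,\big|\le\mu\|y\|\quad\text{for all }y. \tag{10}
$$

This holds when $\|\hat C-C\|\le\mu$. It also allows $\hat C$ to have fewer rows than $C$.

The method stores an iterate $x$, a scalar $\beta>0$, and matrices $Y$ and $C=[Z,v]$ such that

$$
Z=AY,\qquad \beta v=b-Ax .
$$

To *transform by* an upper triangular matrix $S$ with positive diagonal means to multiply both $C$ and $[Y,-x/\beta]$ on the right by $S$, and to divide $\beta$ by the last diagonal entry of $S$. This preserves both relations.

**Algorithm 1 (Rebased AAR).** The data are $x^0$, $p$, $\omega$, a bound $\alpha\ge\|A\|$, parameters $\tau,\mu>0$, and a target $0<\mathrm{tol}<\gamma_0$. Start with $x=x^0$, $\beta=\gamma_0$, $v=r^0/\beta$, and empty $Y$ and $Z$. For $k=p,2p,\dots$:

1. Take $p$ Richardson steps starting from $x$, and keep $x$ as the base point. Forward differences of the residuals and iterates give the vectors $(A/\alpha)^lv$, $1\le l\le p$, and their preimages under $A$. Extend $Y$ by the preimages and set
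$$C\leftarrow[Z,\ (A/\alpha)v,\dots,(A/\alpha)^pv,\ v].$$
2. Choose a number $f\in\{0,p,\dots,k-p\}$ of leading columns to leave unchanged.
3. Repeat the following *solve* until $\mu\|\hat T^{-1}\|\le\tau/4$.
   - Obtain a $\mu$-approximation $\hat C$ of $C$.
   - Compute the triangular QR factor $\hat T$, with positive diagonal, of $\begin{bmatrix}\hat C\\ \mu I\end{bmatrix}$.
   - Transform by $S=\hat T^{-1}\operatorname{diag}(\hat T_{11},I)$, where $\hat T_{11}$ is the leading $f\times f$ block of $\hat T$.
   - If $\sqrt2\,\beta\le\mathrm{tol}$, return $x$.
4. The step is now *completed*. Set $\bar x^k=x$ and $\bar r^k=\beta v$.
5. Let $\bar S$ be the product of the transformations made in item 3, and let $\chi=\bar S_{k,k+1}/\bar S_{k,k}$. If $|\chi|<1/5$, transform by adding $s$ times column $k$ to the last column, where $|s|\le1/5$ and $|\chi+s|=1/5$.

A solve replaces columns $f+1,\dots,k+1$ of $C$ by those of $C\hat T^{-1}$. On the last column, this is an Anderson mixing step with perturbed data and Tikhonov parameter $\mu$.

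After a solve, group the columns of $C$ according to the mixing step that last changed them. Let $L$ be an upper bound on the number of groups during the run. The choice $f=0$ gives $L=1$. Cheaper choices are described in Section 4.2.

### 4.1 Convergence

Throughout this subsection,

$$
0<\tau\le\frac1{4\sqrt L},\qquad 0<\mu\le\frac\tau{24},\qquad \kappa=\alpha\|A^{-1}\|,\qquad D=40\kappa. \tag{11}
$$

Since $\|\hat Ty\|^2=\|\hat Cy\|^2+\mu^2\|y\|^2$, property (10) gives, for the matrix $C$ entering a solve,

$$
\|Cy\|\le\sqrt2\|\hat Ty\|,\qquad
\|Cy\|-\mu\|y\|\le\|\hat Ty\|\le\|Cy\|+\sqrt2\mu\|y\|. \tag{12}
$$

Let $\mathcal P_k$ denote the real polynomials of degree at most $k$, and write $\|\pi\|=\|\pi(A)r^0\|$. The algorithm generates each column of $C$ as $\pi(A)r^0$ for a specific polynomial $\pi$. By induction, these polynomials have the following properties.

- For $j\le k$, the polynomial of column $j$ has degree exactly $j$ and vanishes at zero. The first $j$ columns therefore span $A\mathcal K_j$.
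- The polynomial of the last column takes the value $1/\beta$ at zero.
- The number $\chi$ is the ratio of the degree-$k$ coefficients of columns $k+1$ and $k$. After item 5, the last polynomial therefore has degree exactly $k$.

In particular, the column polynomials form a basis of $\mathcal P_k$, even when $C$ is rank deficient. The *coordinates* of $\pi\in\mathcal P_k$ are its coefficients $y$ in this basis. They satisfy $Cy=\pi(A)r^0$ and $y_{k+1}=\beta\pi(0)$. We write $\rho_j$ for a GMRES polynomial, so that $\rho_j\in\mathcal P_j$, $\rho_j(0)=1$ and $\|\rho_j\|=\gamma_j$.

**Lemma 2.** *After a solve at step $k$ for which $\mu\|\hat T^{-1}\|\le\tau/4$, the singular values of $C$ lie in $[3/4,5/4]$, and*

$$
\|\beta v-r_G^k\|\le\tau\gamma_k,\qquad \beta\le\gamma_k/0.91 .
$$

*Proof.* Let $Q$ be the matrix entering the solve multiplied by $\hat T^{-1}$, and put $\tau'=\tau/4\le1/16$. By (12), the singular values of $Q$ lie in $[1-\sqrt2\tau',1+\tau']$. Hence $\sigma_{\min}(Q)\ge0.91$ and $\|Q^TQ-I\|\le3\tau'$.

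Let $Q_2$ be a block of consecutive columns of $Q$. Let $Q_1$ consist of all preceding columns, and let $P$ be the orthogonal projector onto their span, with $P=0$ if there are none. Since $\|Q_1^TQ_2\|\le3\tau'$, we have $\|PQ_2\|\le3\tau'/0.91$.

Because $\|(I-P)Q_2y\|=\min_z\|Q_1z+Q_2y\|$, the singular values of $(I-P)Q_2$ also lie in $[1-\sqrt2\tau',1+\tau']$. Its orthonormal polar factor $W_2$ therefore satisfies

$$
\|Q_2-W_2\|^2\le(3\tau'/0.91)^2+2\tau'^2\le\tau^2 .
$$

Each group of columns of $C$ is such a block, taken from the final solve of some step. The span of the columns preceding a group never changes. The polar factors of different groups thus have mutually orthogonal ranges, and together they form a matrix $W$ with orthonormal columns. It follows that $\|C-W\|\le\tau\sqrt L\le1/4$.

Finally, take $Q_2=v$. Then $(I-P)\beta v=r_G^k$ and $\|(I-P)v\|\ge0.91$, which bounds $\beta$. Also,

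$$
\|\beta v-r_G^k\|=\beta\|Pv\|\le3\tau'\gamma_k/0.91^2\le\tau\gamma_k .\qquad∎
$$

The next lemma bounds the loss of conditioning caused by $p$ Richardson steps.

**Lemma 3.** *Suppose that step $k=\ell+p$ is reached, and let $y(\pi)$ denote coordinates immediately after item 1. Then*

$$
\|y(\rho_j)\|\le2D^p\gamma_\ell\qquad\text{if }\ell<j\le k\text{ and }\gamma_{j-1}>0 .
$$

*If $\gamma_k>0$, then also $\|y(\pi)\|\le2D^p(\gamma_\ell/\gamma_k)\|\pi\|$ for all $\pi\in\mathcal P_k$.*

*Proof.* Let $[Z,v]$ be the matrix with $\ell+1$ columns that enters item 1. By Lemma 2, it has full rank and range $\mathcal K_{\ell+1}$. Let $q\in\mathcal K_{\ell+1}$ be a unit vector orthogonal to $\mathcal K_\ell$. We first show that

$$
\sigma_{\min}([Z,v])\ge\tfrac12,\qquad \|v\|\le\sqrt2,\qquad |q^Tv|\ge\tfrac17. \tag{13}
$$

These bounds are trivial for $\ell=0$. For $\ell>0$, the first two follow from Lemma 2 and $|s|\le1/5$.

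For the third, note that on $\mathcal P_\ell$ the number $q^T\pi(A)r^0$ is a fixed multiple of the degree-$\ell$ coefficient of $\pi$. Before item 5 of step $\ell$, we therefore have $C^Tq=(0,\dots,0,a,\chi a)^T$ for some $a$. This vector has norm at least $3/4$. After item 5,

$$
|q^Tv|=|a|\max\{|\chi|,\tfrac15\}\ge\frac34\,\frac{\max\{|\chi|,1/5\}}{\sqrt{1+\chi^2}}\ge\frac{3}{4\sqrt{26}}>\frac17 .
$$

Let $\pi_v$ be the polynomial of $v$. Every $\pi\in\mathcal P_k$ has a unique decomposition

$$
\pi=\psi+\sum_{l=1}^pa_l(\lambda/\alpha)^l\pi_v,\qquad \psi\in\mathcal P_\ell .
$$

Define the norm $[\pi]=\|\psi\|+\sum_l|a_l|$. By (13), $\|y(\pi)\|\le2[\pi]$.

Write $\psi=\psi_0+a_0\pi_v$ with $\deg\psi_0<\ell$. By (13), $|a_0|\le7\|\psi\|$ and $\|\psi_0\|\le(1+7\sqrt2)\|\psi\|$. Since $\|A/\alpha\|\le1$,

$$
[(\lambda/\alpha)\pi]\le\|\psi_0\|+\sum_{l\ge0}|a_l|\le18[\pi]\qquad\text{if }\deg\pi<k. \tag{14}
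$$

We now prove by induction on $j=\ell,\dots,k$ that, as long as $\gamma_j>0$,

$$
[\pi]\le\Gamma_j\|\pi\|\quad\text{on }\mathcal P_j,\qquad \Gamma_j=D^{j-\ell}\gamma_\ell/\gamma_j .
$$

For $j=\ell$ this is an equality. Assume it for $j-1$. Given $\pi\in\mathcal P_j$, write

$$
\pi=\pi(0)\rho_{j-1}+(\lambda/\alpha)\tilde\pi,\qquad \tilde\pi\in\mathcal P_{j-1}.
$$

Then $\|\tilde\pi\|\le\kappa(\|\pi\|+|\pi(0)|\gamma_{j-1})$. By (14) and $1+36\kappa\le D$,

$$
[\pi]\le D\,\Gamma_{j-1}\max\{\|\pi\|,\ |\pi(0)|\gamma_{j-1}\}. \tag{15}
$$

The minimality of GMRES gives $|\pi(0)|\gamma_j\le\|\pi\|$, which completes the induction. The case $j=k$ is the second claim of the lemma.

Inequality (15) requires only $\gamma_{j-1}>0$. Applied to $\rho_j$, it gives $[\rho_j]\le D^{j-\ell}\gamma_\ell$, which proves the first claim. ∎

**Theorem 3.** *Let $A$ be any nonsingular matrix, let $p\ge1$, and assume (11). Let $N$ be the first index with $\gamma_N\le\mathrm{tol}/2$, and put $J=\lceil N/p\rceil$. For every choice of the $\mu$-approximations, Algorithm 1 has the following properties.*

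*(a) At every completed step, $\|\bar r^k\|\le\sqrt{1+\tau^2}\,\gamma_k$.*

*(b) It returns an $x$ with $\|b-Ax\|\le\mathrm{tol}$ after at most $Jp$ Richardson steps.*

*(c) The number of solves at step $k$ is at most*

$$
t_k=\left\lceil\frac{1}{\log(1/(3\mu))}\,\log\frac{8\,(40\kappa)^p\,\gamma_{k-p}}{\tau\max\{\gamma_k,\mathrm{tol}/2\}}\right\rceil,
$$

*and the total number of solves is at most*

$$
2J+\frac{Jp\log(40\kappa)+\log(2\gamma_0/\mathrm{tol})}{\log(1/(3\mu))}. \tag{16}
$$

*Proof.* Part (a) follows from Lemma 2 and (3). By (12), $\|C\hat T^{-1}\|\le\sqrt2$. After every solve we thus have $\|b-Ax\|=\beta\|v\|\le\sqrt2\beta$, so a returned iterate meets the target.

Consider a step $k=\ell+p\le Jp$ that is reached. Then $\gamma_\ell>\mathrm{tol}/2$ and $t_k\ge1$. Fix $\pi\in\mathcal P_k$, and let $y_t$ be its coordinates after $t$ solves of this step. Solve $t$ gives

$$
y_t=\operatorname{diag}(\hat T_{11}^{-1},I)\,\hat Ty_{t-1}.
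$$

If $f>0$, Lemma 2 for the previous step shows that the first $f$ columns have smallest singular value at least $3/4$. Hence $\|\hat T_{11}^{-1}\|\le4\sqrt2/3<2$ by (12). For every $f$, a second use of (12) now gives

$$
\|y_t\|\le2\|\pi\|+3\mu\|y_{t-1}\| .
$$

Since $3\mu\le1/32$, it follows that $\|y_t\|\le2.1\|\pi\|+(3\mu)^t\|y_0\|$. Therefore

$$
\sqrt2\mu\|y_{t-1}\|\le3\mu\|\pi\|+\tfrac12(3\mu)^t\|y_0\|. \tag{17}
$$

Take $t=t_k$, so that

$$
(3\mu)^tD^p\gamma_\ell\le\tfrac\tau8\max\{\gamma_k,\mathrm{tol}/2\}.
$$

*Case 1: $\gamma_k>\mathrm{tol}/2$.* Suppose that solve $t$ is reached. By (17), Lemma 3 and (12),

$$
\sqrt2\mu\|y_{t-1}\|\le\big(\tfrac\tau8+\tfrac\tau8\big)\|\pi\|\le\tfrac\tau4\sqrt2\,\|\hat Ty_{t-1}\|.
$$

As $\pi$ ranges over $\mathcal P_k$, the vector $y_{t-1}$ ranges over $\mathbb R^{k+1}$. Thus $\mu\|\hat T^{-1}\|\le\tau/4$, and the loop ends.

*Case 2: $\gamma_k\le\mathrm{tol}/2$.* Then $\ell<N\le k$. If some solve satisfies $\mu\|\hat T^{-1}\|\le\tau/4$, Lemma 2 gives $\sqrt2\beta<\mathrm{tol}$, so the algorithm returns at that solve.

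It remains to show that the algorithm returns at solve $t$ if it gets there. Take $\pi=\rho_N$. The new value of $\beta$ is the last entry of $\hat Ty_{t-1}$. By (12), (17) and Lemma 3,

$$
\beta\le(1+3\mu)\gamma_N+\frac{\tau}{16}\,\mathrm{tol}\le\frac{17}{32}\,\mathrm{tol}<\frac{\mathrm{tol}}{\sqrt2}.
$$

This proves (b) and the bound $t_k$. When the $t_k$ are summed over $k=p,\dots,Jp$, the residual ratios telescope to $2\gamma_0/\mathrm{tol}$. The ceilings contribute at most $J$. The factors $8/\tau$ contribute at most another $J$, because $8/\tau\le1/(3\mu)$. This gives (16). ∎

Every column of $C$ has norm at most $\sqrt2$ throughout the run, by Lemma 2, (12) and (13). We can therefore return to the columnwise model of Section 3.

**Corollary 2.** *Take $f=0$, $\tau=1/4$ and $\mu=1/96$. The conclusions of Theorem 3 hold for every nonsingular $A$, every $p$ and every target, provided that the relative errors in the columns of $C$ satisfy, in each solve,*

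$$
\Big(\nu_k^2+\sum_{i=1}^k\|E_i\|^2\Big)^{1/2}\le\frac1{136}.
$$

*Proof.* We have $\|\hat C-C\|_F\le\sqrt2/136<1/96$. ∎

### 4.2 Computational cost and row selection

If $\hat C$ has $n_s$ rows, the factorization and the test in one solve cost $O(n_sk^2+k^3)$. The transformation costs $O(nk(k-f))$ and involves no inner products of length $n$. The choice of $f$ trades this cost against the tolerance. Let $J^*\ge J$ be an upper bound on the number of mixing steps.

| Columns changed at step $k$ | $L$ | Mean of $k-f$ over the steps | Admissible $\mu$ |
|---|---|---|---|
| all | $1$ | $O(pJ^*)$ | $1/96$ |
| $k-f=2^ap$, with $2^a$ the largest power of two dividing $k/p$ | $1+\log_2J^*$ | $O(p\log(2J^*))$ | $1/(96\sqrt L)$ |
| the $p$ new columns and the residual | $J^*$ | $p$ | $1/(96\sqrt{J^*})$ |

In the second row, the number of groups equals the number of ones in the binary expansion of $k/p$. In the third row, relative column errors of order $1/(J^*\sqrt p)$ are admissible.

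The Reduced Alternating AA of [5] uses a subset of the rows, whose size is chosen heuristically. For Algorithm 1, sampling by squared row norms [20] has a guarantee with a number of rows independent of $n$.

**Proposition 1.** *Let $C\ne0$ have $m\ge2$ columns, each of norm at most $\sqrt2$. Let $0<\mu\le1/96$ and $0<\epsilon<1$. Draw*

$$
n_s\ge54\,m\mu^{-2}\log\frac{m^2}{\mu\epsilon}
$$

*rows independently, with probabilities $q_i=\|C_{i,:}\|^2/\|C\|_F^2$, and scale each drawn row by $(n_sq_i)^{-1/2}$. The resulting matrix is a $\mu$-approximation of $C$ with probability at least $1-\epsilon$.*

*Proof.* We use the following consequence of the matrix Chernoff inequality [21, Theorem 1.1]. Suppose that independent positive semidefinite $m\times m$ matrices have norms at most $B$ and expectations that sum to $I$. For $0<u\le1$, their sum is within $u$ of $I$, except with probability at most $2m\exp(-u^2/(3B))$.

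Put $\lambda_j=2^j\mu/3$, for $j$ from zero up to the first index with $\lambda_j\ge\sqrt{2m}$. There are at most $m/(2\mu)$ such indices. For each of them, apply the inequality to $\hat C^T\hat C+\lambda_j^2I$, conjugated by $(C^TC+\lambda_j^2I)^{-1/2}$, with the deterministic term split into sufficiently small summands. We may take $B=2m/(n_s\lambda_j^2)$ and $u=2^{-j}$.

By a union bound, with probability at least $1-\epsilon$, all $j$ and all unit vectors $y$ satisfy

$$
|\hat a^2-a^2|\le\frac{\mu}{3\lambda_j}(a^2+\lambda_j^2),\qquad a=\|Cy\|,\quad \hat a=\|\hat Cy\|.
$$

If $a\le\mu/3$, the case $j=0$ gives $\hat a\le\mu$, so $|\hat a-a|\le\mu$. Otherwise choose $\lambda_j\in[a,2a)$. Then $|\hat a-a|\le\frac\mu3(a/\lambda_j+\lambda_j/a)\le\mu$. ∎

If the $i$th solve of the run uses fresh samples with failure probability $\epsilon/(2i^2)$, the conclusions of Theorem 3 hold with probability at least $1-\epsilon$.

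### 4.3 A lower bound on the number of solves

Consider a deterministic method that is told a family of systems, but not which member it has to solve. In each *round*, it chooses at most $m$ polynomials $\pi\in\mathcal P_k$, based on earlier answers, and receives each vector $\pi(A)r^0$ with relative error at most $\eta$. It finally outputs a residual polynomial $\rho\in\mathcal P_k$ with $\rho(0)=1$. We call this a *polynomial method of degree $k$*.

Algorithm 1 with columnwise errors, run up to step $k$, is such a method. It has $m=k+1$ and uses one round per solve.

The proof below exploits the familiar sensitivity of residual polynomials to the positions of large eigenvalues. See [22] for a related lower bound for the Lanczos method.

**Theorem 4.** *Let $k\ge3$, $m\ge1$, $\kappa\ge16$, $0<\eta\le1$ and $0<\mathrm{tol}\le1/2$. Let $\Pi$ be the cyclic shift of order $k-1$, and consider*

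$$
A_\Lambda=\operatorname{diag}(\Lambda,\Pi),\qquad \Lambda\in[\kappa/2,\kappa],\qquad r^0=e_1+e_2 .
$$

*These matrices are normal, with $\|A_\Lambda\|\le\kappa$, $\|A_\Lambda^{-1}\|=1$ and $\gamma_k=0$. Suppose that a polynomial method of degree $k$ attains $\|\rho(A_\Lambda)r^0\|\le\mathrm{tol}$ within $t$ rounds, for every $\Lambda$ and all admissible errors. Then*

$$
t\ge\frac{(k-1)\log(\kappa/2)+\log\big(1/(48\,\mathrm{tol})\big)}{\log(4mk^2/\eta)}. \tag{18}
$$

*Proof.* We first construct answers that reveal little about $\Lambda$. We maintain an interval $\mathcal I$ of values consistent with all answers so far, starting from $[\kappa/2,\kappa]$.

The nonzero polynomials of one round have at most $mk$ roots in total. Their real parts divide $\mathcal I$ into at most $mk+1$ pieces. The midpoint $c$ of a longest piece is at distance at least $d=|\mathcal I|/(2(mk+1))$ from every root and from both endpoints of $\mathcal I$.

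If $|\Lambda-c|\le\eta d/(3k)$, every root $z$ satisfies

$$
\Big|\frac{c-z}{\Lambda-z}-1\Big|\le\frac{\eta}{2k}.
$$

Hence $|\pi(c)-\pi(\Lambda)|\le(e^{\eta/2}-1)|\pi(\Lambda)|\le\eta|\pi(\Lambda)|$ for every queried polynomial. The answers $\pi(A_c)r^0$ are therefore admissible for all these $\Lambda$, which form an interval of length at least $\eta|\mathcal I|/(4mk^2)$.

After $t$ rounds, a single output $\rho=\sum_{j=0}^ka_j\lambda^j$, with $a_0=1$, must succeed throughout an interval of length

$$
|\mathcal I|\ge\frac\kappa2\Big(\frac{\eta}{4mk^2}\Big)^t. \tag{19}
$$

We next show that such an interval is short. The entries of the residual in the cyclic block are $1+a_{k-1}$, $a_1+a_k$, and $a_2,\dots,a_{k-2}$. Each has modulus at most $1/2$. In particular, $1/2\le|a_{k-1}|\le3/2$. Put

$$
F(w)=w^k\rho(1/w)=a_k(1-w^{k-1})+a_{k-1}w+\sum_{j=2}^{k-2}a_jw^{k-j}+(a_1+a_k)w^{k-1}+w^k .
$$

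For $\Lambda\in\mathcal I$ and $w=1/\Lambda\le1/8$, we have $|F(w)|\le\mathrm{tol}\cdot w^k$. It follows that $\frac{63}{64}|a_k|\le\frac3{14}+\frac1{1024}$. Thus $|a_k|\le1/2$ and $|a_1|\le1$.

All coefficients of $w^2,\dots,w^k$ in $F$ therefore have modulus at most one. On $[0,1/8]$,

$$
|F'(w)|\ge\frac12-\sum_{l\ge2}l\,8^{1-l}=\frac12-\frac{15}{49}>\frac16 .
$$

By the mean value theorem, the reciprocals of the endpoints of $\mathcal I$ differ by at most $12\,\mathrm{tol}\,(2/\kappa)^k$. Hence $|\mathcal I|\le12\kappa^2\,\mathrm{tol}\,(2/\kappa)^k$. Comparison with (19) gives (18). ∎

**Remark 5.** Suppose that $p$ divides $k$, that $m=k+1$, and that $\kappa^{-p}\le\eta\le1/(200k)$. Algorithm 1 applies to this family with $\alpha=\kappa$, $f=0$, $\tau=1/4$ and $\mu=\eta\sqrt{2(k+1)}$. In this range,

$$
\log\frac1{3\mu}\ge\frac12\log\frac1\eta,\qquad
\log\frac{4mk^2}{\eta}\le4\log\frac1\eta,\qquad
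\frac kp\le\frac{k\log\kappa}{\log(1/\eta)} .
$$

By (16) and (18), the optimal worst-case number of solves is therefore

$$
\Theta\!\left(\frac{k\log\kappa+\log(1/\mathrm{tol})}{\log(1/\eta)}\right),
$$

with absolute constants, and Algorithm 1 attains it.

## 5 An explicit example

Let $V$ be the nilpotent shift of order $n>K$, so that $Ve_i=e_{i+1}$ for $i<n$. Take $A=I-V/2$, $r^0=e_1$, $p=1$ and $\omega=1/5$, the relaxation parameter used in the sparse-matrix experiments of [5]. Then $A$ has condition number at most $3$, $\|H\|\le0.9$ and $\kappa(H)\le9/7$.

For a polynomial $q$ of degree less than $n$, $\|q(V)e_1\|$ is the Euclidean norm of the coefficients of $q$. The normalizations at $A=0$ and $A=1/\omega$ correspond to $V=2$ and $V=-8$. The Cauchy–Schwarz inequality then gives, up to absolute constants,

$$
\gamma_j=\Big(\sum_{l=0}^j4^l\Big)^{-1/2}\asymp2^{-j},\qquad
\theta_j\asymp\Big(\sum_{l=0}^{j-1}64^l\Big)^{-1/2}\asymp8^{-j}.
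$$

To evaluate criterion (1), let the earlier steps be exact, so that $\|x^i-x^{i-1}\|\asymp2^{-i}$. Choose $\epsilon$ with $\|A\|\epsilon\le\|r^k\|/2$, so that the guaranteed error is smaller than the current residual. By (5),

$$
\sigma_{\min}(\hat R_k)\le2\sigma_{\min}(R_k)\le2\theta_k\|c_1\| .
$$

Criterion (1) therefore forces $\|E_i\|=O(2^i8^{-k}/k)$. The table gives the orders of the relative column errors at step $k$.

| Result | Column $i$ | Newest column | Conclusion |
|---|---|---|---|
| Criterion (1) | at most $4^{-i}\,8^{-(k-i)}/k$ | at most $4^{-k}/k$ | error bound for one step |
| Corollary 1 | $8^{-(k-i)}/k^2$ | $1/k^2$ | within 2% of GMRES at every step |
| Theorem 2 | $8^{-(k-i)}$ | $1$ | upper limit for nondecreasing tolerances |
| Corollary 2 (Rebased AAR) | $1/\sqrt k$ | $1/\sqrt k$ | within 4% of GMRES at every completed step |

## 6 Conclusion and future development

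For untruncated AAR on linear systems, we have replaced a one-step error estimate by a comparison of the whole perturbed run with GMRES. The accuracy required of each column is governed by the convergence of GMRES for the iteration matrix, and it can be exponentially demanding even for well-conditioned systems. Rebasing the history removes this obstruction for every nonsingular matrix, at the price of a bounded number of repeated solves.

Several questions remain open. For $p>1$, the necessary and sufficient conditions of Section 3 differ by factors involving $\sigma$. Our model keeps evaluations of $G$ and vector updates exact, so the results are not a floating-point analysis, and they do not cover truncated histories or nonlinear maps. The constants have not been optimized, and we have not tested the practical speed of Algorithm 1.
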